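# On the approximation of convex bodies by zonoid trimmed regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d\ge3$ and $0<\alpha\le1/2$. We approximate a convex body in the unit ball of $\mathbb R^d$ by the zonoid trimmed region of level $\alpha$ of a freely chosen distribution with finite first moment. The worst-case Hausdorff error is of exact order $\alpha^{2/(d-1)}$, with constants depending only on $d$. Polytopes with at most $1/\alpha$ vertices already attain this order.

*Keywords:* Hausdorff approximation, Metronoid, Zonoid depth

*AMS subject classifications:* 62H05, 52A27, 60D05

## 1. Introduction

A depth function describes a multivariate distribution through its upper level sets, the trimmed regions. Those of the *zonoid depth* [10] are rescaled sections of the lift zonoid. Cascos and López-Díaz [4] used their Hausdorff convergence to prove that the empirical zonoid depth is uniformly consistent when the supporting hyperplanes of the convex support have probability zero; see also [6]. Their argument shows that this assumption forces the regions to be strictly nested. Here we ask about the freedom left to a single region. If the level $\alpha$ is prescribed and the distribution is not, how close can the region come to a given convex body?

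Every polytope with at most $1/\alpha$ vertices is a region of level $\alpha$. By [3], a body in the unit ball can therefore be approximated within $C\alpha^{2/(d-1)}$. One might expect much better from general distributions, which form an infinite-dimensional family and produce the ball exactly at every level in $(0,1)$. We prove that the worst case improves by at most a constant factor. For $d\ge3$ and $0<\alpha\le1/2$,
$$
c\,\alpha^{2/(d-1)}\le\sup_K\,\inf_P\,d_H\big(K,\mathrm{ZD}^\alpha(P)\big)\le C\,\alpha^{2/(d-1)}.
$$
Here $K$ ranges over the convex bodies in the unit ball, $P$ ranges over the distributions with finite first moment, and $c,C>0$ depend only on $d$.

The closest earlier work is that of Huang and Slomka [8], who proposed approximating convex bodies by *metronoids* instead of polytopes. Metronoids of finite measures are zonoid trimmed regions, see [13]. The estimates in [8] address coarse approximation in high dimension, and the lower bounds there do not grow as the error tends to zero. As a corollary of our result, we determine the worst-case order of their first-moment cost in that limit, in every fixed dimension $d\ge3$.

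Our lower bound comes from counting, and it uses a family of bodies like the one with which Bronshtein [2] showed that convex bodies have $\varepsilon$-entropy of order $\varepsilon^{-(d-1)/2}$. A lift zonoid can be approximated within $\varepsilon$ by a sum of $\varepsilon^{-2d/(d+3)}$ segments, up to logarithmic factors [12]. Comparing these facts is not enough. The exponents coincide for $d=3$, and passing from the lift zonoid to a region magnifies the error when $\alpha$ is small. Instead, we split the distribution according to scale and approximate only the convexity defects of each part.

Section 2 fixes notation and recalls known facts. Section 3 contains the theorem, an example showing that $d\ge3$ is needed, and the corollary.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $h_K(u)=\sup_{x\in K}\langle x,u\rangle$ for the support function, and $d_H(K_1,K_2)=\sup_{|u|=1}|h_{K_1}(u)-h_{K_2}(u)|$ for the Hausdorff distance. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. All measures on $\mathbb R^d$ are finite and have finite first moment.

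The *metronoid* of a measure $\nu$ of total mass $m\ge1$ is
$$
\mathcal M(\nu)=\Big\{\int y\,g(y)\,d\nu(y):\ 0\le g\le1\text{ measurable},\ \int g\,d\nu=1\Big\}.
$$
The *zonoid trimmed region* of level $\alpha$ of a probability $P$ is $\mathrm{ZD}^\alpha(P)=\mathcal M(P/\alpha)$. It is affine equivariant and contains the mean of $P$. Its support function is an average of upper quantiles [10, 13], so by [14]
$$
h_{\mathcal M(\nu)}(u)=\min_{t\in\mathbb R}\Big\{t+\int(\langle u,y\rangle-t)_+\,d\nu(y)\Big\}\qquad(m>1).\tag{1}
$$
The expression in braces is convex in $t$ with slope at most $1$. Each minimizer $q$ satisfies $\nu\{y:\langle u,y\rangle>q\}\le1$.

Let $m>1$ and $b=\int y\,d\nu$. Replacing $g$ by $1-g$ shows that
$$
\mathcal M(\nu)=\mathcal M(\nu'),\quad\text{where }\nu'\text{ is the image of }\nu/(m-1)\text{ under }y\mapsto b-(m-1)y.\tag{2}
$$
In particular, the same sets occur as regions at the levels $\alpha$ and $1-\alpha$.

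Let $K\subset\mathbb B$ be a nonempty compact convex set and $0<\varepsilon\le1$. Within Hausdorff distance $\varepsilon$ of $K$ there is a polytope contained in $K$ with at most $C\varepsilon^{-(d-1)/2}$ vertices [3]. There is also one containing $K$ with at most $C\varepsilon^{-(d-1)/2}$ facets [5].

Finally, $N$ affine functions on $\mathbb R^j$ produce $O(N^j)$ sign vectors, for fixed $j$.

## 3. Main result

We begin with the minimizers in (1). The second statement below is the usual Helly argument for halfspace depth regions.

**Lemma 3.1.** *Let $\nu$ have mass $m\ge2$, and let $q(u)$ be a minimizer in (1) for each unit vector $u$.*

1. *If $\mathcal M(\nu)\subset\kappa\mathbb B$, then $-3\kappa\le q(u)\le\kappa$ and $\int(\langle u,y\rangle-\kappa)_+\,d\nu\le4\kappa$.*
2. *If $m>d+1$, then $T=\{x:\langle u,x\rangle\le q(u)\text{ for all }u\}$ is a nonempty compact convex subset of $\mathcal M(\nu)$. Moreover, $h_T\le q$ and $\nu\{y:\langle u,y\rangle>h_T(u)\}\le d$ for all $u$.*

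*Proof.* Write $h=h_{\mathcal M(\nu)}$, and let $\bar y\in\mathcal M(\nu)$ be the barycenter of $\nu$. By (1), $q(u)\le h(u)$ and $h(u)\ge q(u)+m(\langle u,\bar y\rangle-q(u))$. These inequalities give the bounds on $q(u)$. The integral in statement 1 is at most $h(u)-q(u)$.

Each halfspace defining $T$ has a complement of mass at most $1$, so any $d+1$ of them meet. Helly's theorem and compactness give $T\ne\emptyset$, and $q\le h$ gives $T\subset\mathcal M(\nu)$. If $a>h_T(u)$, the halfspace $\{x:\langle u,x\rangle\ge a\}$ misses $T$. By Helly's theorem again, it is covered by at most $d$ of the complements. Now let $a$ decrease to $h_T(u)$. □

A *chord* of a convex set $\Sigma$ is a triple $(z_0,z_1,\theta)\in\Sigma\times\Sigma\times[0,1]$. The *convexity defect* of a function $\Phi$ on this chord is
$$
J\Phi=(1-\theta)\Phi(z_0)+\theta\Phi(z_1)-\Phi\big((1-\theta)z_0+\theta z_1\big).
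$$
The next lemma is a standard stability statement of Hyers–Ulam type [9].

**Lemma 3.2.** *If $|JE|\le\eta$ on all chords of a convex body $\Sigma\subset\mathbb R^d$, then $E$ is within $C\eta$ of an affine function on $\Sigma$.*

*Proof.* Take a simplex $\Delta\subset\Sigma$ of maximal volume, with centroid $z_0$. After subtracting an affine function, $E$ vanishes at its vertices. Induction over the faces gives $|E|\le d\eta$ on $\Delta$. By maximality, the barycentric coordinates of any $z\in\Sigma$ lie in $[-1,1]$, so $z_0+(z-z_0)/(d+2)\in\Delta$. The chord $(z_0,z,1/(d+2))$ now bounds $E(z)$. □

From here until the end of the proof of Theorem 3.1, let $k=d-1\ge2$ and $\gamma=1/((2k+12)(k+2))$. To a scale $s$ we attach the numbers
$$
r=s^{2+\gamma},\qquad R=s^{2+2\gamma},\qquad\omega=s^{2-(2k+10)\gamma}.
$$
The following lemma is proved by sampling after a change of density. This method was used for zonoids in [1] and for general integrals in [11].

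**Lemma 3.3.** *Let $s$ be large enough in terms of $d$. Let $\Omega\subset\mathbb R^d$ be convex with nonempty interior, and let $\varphi_0$ be affine with $\varphi_0\le R$ on $\Omega$. Denote by $V$ the set of affine functions $\varphi$ with $\sup_\Omega|\varphi-\varphi_0|\le R$.*

*There is a family $\mathcal F$ of at most $\exp(s^{k-\gamma})$ convex functions on $\mathbb R^d$, with values in $[0,s^C]$ on $\Omega$, that has the following property. Suppose that $\Sigma\subset\Omega$ is convex and that $\mu$ is a measure on $V$ with*
$$
\mu(V)\le s^k,\qquad\int\min\{\omega,\sup_\Sigma\varphi_+\}\,d\mu(\varphi)\le s^{k-5\gamma}.\tag{3}
$$
*Then, for $\Phi=\int\varphi_+\,d\mu(\varphi)$, some $\hat\Phi\in\mathcal F$ satisfies*
$$
|J\hat\Phi-J\Phi|\le s^{-\gamma}(J\Phi+1)\quad\text{on all chords of }\Sigma.
$$

*Proof.* For the supremum distance on $\Omega$, the set $V$ is a ball of radius $R$ and dimension at most $d+1$. Fix an $s^{-3k}$-net $V_0\subset V$ of size at most $s^C$, and let $N=\lceil s^{k-2\gamma}\rceil$. Let $\mathcal F$ consist of the sums $\sum_{i\le N}c_i(\varphi_i)_+$, where $\varphi_i\in V_0$ and each $c_i\in[0,s^{2k}]$ is a multiple of $s^{-3k}$. This family has the required size and bound.

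Assume $\mu\ne0$. Partition $V$ into at most $(CR/\omega)^{d+1}\le Cs$ Borel cells of diameter at most $\omega/2$. For a chord of $\Sigma$, put $g(\varphi)=J(\varphi_+)$. Then $g$ is $2$-Lipschitz, $0\le g(\varphi)\le\sup_\Sigma\varphi_+$, and $\int g\,d\mu=J\Phi$. On a cell $W$ of positive mass, $g$ exceeds its average by at most $\omega$. Hence, for $\varphi\in W$,
$$
g(\varphi)\le(J\Phi+1)\rho(\varphi),\qquad\rho(\varphi):=\min\{\omega,\sup_\Sigma\varphi_+\}+\frac1{\mu(W)}.
$$
By (3), $S:=\int\rho\,d\mu\le2s^{k-5\gamma}$.

Draw $\varphi_1,\dots,\varphi_N$ independently with law $\rho\mu/S$, and put $c_i=S/(N\rho(\varphi_i))$. Then $\sum c_i\le S\mu(V)\le s^{2k}$. For a fixed chord, $\sum c_ig(\varphi_i)/(J\Phi+1)$ is a sum of independent variables in $[0,2s^{-3\gamma}]$, and its mean is $J\Phi/(J\Phi+1)\le1$. By Bernstein's inequality,
$$
\Big|\sum c_ig(\varphi_i)-J\Phi\Big|\le\tfrac12s^{-\gamma}(J\Phi+1)\tag{4}
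$$
fails with probability at most $2\exp(-cs^\gamma)$.

To treat all chords, write $A_0(\varphi)=(1-\theta)\varphi(z_0)$ and $A_1(\varphi)=\theta\varphi(z_1)$. Then
$$
g=\min\{(A_0)_+,(A_1)_-\}+\min\{(A_0)_-,(A_1)_+\}.
$$
Since $A_0,A_1\le2R$ on $V$, truncating them from below at $-2R$ does not change $g$. The pair of linear functionals $(A_0,A_1)$ lies in a space of dimension $2d+2$. Classify chords by the signs of $A_i(\varphi)-js^{-3k}$, for $i\in\{0,1\}$, $\varphi\in V_0$ and integers $|j|\le2Rs^{3k}+1$. There are at most $s^C$ classes. Within a class, the functions $g$ differ by at most $Cs^{-3k}$ on $V$.

With positive probability, (4) holds for one chosen chord from every class. It then holds for all chords with an additional error $O(1/s)$. Moving each $\varphi_i$ to $V_0$ and rounding each $c_i$ down adds another $O(1/s)$. For large $s$ these errors total less than $s^{-\gamma}/2$. □

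We now introduce the bodies that are hard to approximate. Let $M$ be a power of two, $n=M^k$, and $G=\{\frac12,\frac32,\dots,M-\frac12\}^k$. For $\sigma\in\{0,1\}^G$ put
$$
K_\sigma=\operatorname{conv}\Big\{\Big(\frac jM,\frac{\sigma_j-|j|^2}{2M^2}\Big):j\in G\Big\}\subset d\,\mathbb B.
$$
For large $M$ these polytopes have nonempty interior. Set $\delta=1/40$.

**Lemma 3.4.** *There are $M_0,c_0>0$, depending only on $d$, with the following property. If $M\ge M_0$, then at most $2^{n/2}$ of the vectors $\sigma$ admit a measure $\nu$ of mass $m\in[2,c_0n]$ with*
$$
d_H(K_\sigma,\mathcal M(\nu))\le\frac{\delta}{\sqrt d\,M^2}.\tag{5}
$$

*Proof.* Given $\sigma$ and $\nu$ satisfying (5), we construct a short record from which $\sigma$ can be recovered. The construction involves powers of two $4\le L<s_0<M$. We choose $L$ large in terms of $d$, then $s_0$ large in terms of $d$ and $L$, and finally $c_0$ small and $M_0=2s_0$. The constants $C$ do not depend on these choices.

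*Step 1. Rescaling.* For $w\in\mathbb R^k$ put $u(w)=(Mw,M^2)$ and
$$
f_y(w)=\langle y,u(w)\rangle,\qquad F(w,t)=t+\int(f_y(w)-t)_+\,d\nu(y),\qquad h(w)=\min_tF(w,t).
$$
The function $F$ is jointly convex. We have $2h_{K_\sigma}(u(w))=|w|^2+\max_j(\sigma_j-|w-j|^2)$. Thus (1) and (5) give
$$
\Big|h(w)-\frac{|w|^2}2\Big|\le k\ \text{ on }[0,M]^k,\qquad\Big|h(w)-\frac{|w|^2+\sigma_w}2\Big|\le\delta\ \text{ on }G.\tag{6}
$$

Since $\mathcal M(\nu)\subset(d+1)\mathbb B$, Lemma 3.1 provides a convex, $CM$-Lipschitz function $p$ on $\mathbb R^k$, with $|p(0)|\le CM^2$, such that:

- **(a)** $\nu\{y:f_y(w)>p(w)\}\le d+1$ for all $w\in\mathbb R^k$;
- **(b)** for $w\in[0,M]^k$, the function $F(w,\cdot)$ has a minimizer $q(w)\ge p(w)$.

Indeed, take $p(w)=h_T(u(w))$ if $m>d+1$, and a constant $p=-CM^2$ otherwise. Applied to the coordinate directions and their opposites, the same lemma gives
$$
\int_{|y|>2(d+1)\sqrt d}|y|\,d\nu(y)\le C.\tag{7}
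$$

*Step 2. Splitting the measure.* A *cube* is a closed dyadic subcube $Q$ of the *root* $[0,M]^k$, of side $s\ge L$. Its center is $w_Q$ and its parent is $Q'$. The numbers $r,R,\omega$ always refer to the side of $Q$. Let $B_Q$ and $B_Q^*$ be the closed balls about $w_Q$ of radii $ks$ and $4ks$.

A cube of side $s\ge s_0$ is *regular* if some affine function $\lambda_Q$ with integer coefficients satisfies $|p-\lambda_Q|\le r$ on $B_Q^*$. Fix such a function. The root is regular, and for it we take $\lambda_Q=0$.

At most a fraction $Cs^{-\gamma}$ of the cubes of side $s$ are irregular. To see this, let $e_1,\dots,e_k$ be the standard basis and put
$$
D_i(Q)=p(w_Q+4k^2se_i)+p(w_Q-4k^2se_i)-2p(w_Q).
$$
By convexity, $p$ is within $\sum_iD_i(Q)$ on $B_Q^*$ of a supporting affine function at $w_Q$. Passing to integer coefficients costs at most $Cs$. Along a row of $M/s$ cubes in direction $e_i$, the sum of the $D_i(Q)$ telescopes and is at most $CMs$. Their average is therefore at most $Cs^2$, and Markov's inequality proves the claim.

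Consider only cubes that are regular together with all their ancestors. Define
$$
Y_Q=\begin{cases}\{y:f_y>p+s^2\text{ somewhere on }B_Q\},&s>s_0,\\ \{y:f_y>\lambda_Q-2r\text{ somewhere on }B_Q\},&s=s_0.\end{cases}
$$
Let $X_Q$ be the set of points of $Y_Q$ that lie in no $Y_U$ with $U\supsetneq Q$. These sets are disjoint along each chain of nested cubes.

Suppose that $Q$ is not the root and $y\in X_Q$. Since $y\notin Y_{Q'}$, we have $f_y-\lambda_Q\le5r$ on the ball of radius $3ks/2$ about $w_Q$. Also $f_y-\lambda_Q>-2r$ at some point of $B_Q$. Hence $|\nabla f_y-\nabla\lambda_Q|\le Cr/s$ and $|f_y-\lambda_Q|\le Cr$ on $B_Q^*$. For large $s_0$, this yields
$$
|\nabla f_y-\nabla\lambda_Q|\le R/s,\qquad|f_y-\lambda_Q|\le R/2\ \text{ and }\ |f_y-p|\le R\ \text{ on }B_Q^*.\tag{8}
$$

We need a mass estimate, which adapts the net argument of [3, 5]. If $D\subset B_Q$ is a nonempty compact subset of a $j$-dimensional flat and $0<H\le R$, then
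$$
\nu\Big\{y:|\nabla f_y-\nabla\lambda_Q|\le R/s,\ \max_D(f_y-p)>H\Big\}\le C(R/H)^{j/2}.\tag{9}
$$
For each $y$ in this set, choose a maximizer $x_y\in D$. Let $v_y$ be the orthogonal projection of
$$
(x_y-w_Q)/s+(s/R)(\nabla f_y-\nabla\lambda_Q)
$$
onto the direction space of the flat. These vectors are bounded, so the points $y$ split into at most $C(R/H)^{j/2}$ groups within which $|v_y-v_z|^2\le H/R$. For $y,z$ in one group, the maximality of $x_z$ and the inequality $\langle a,b\rangle\le|a+b|^2/4$ give
$$
(f_y-p)(x_y)-(f_y-p)(x_z)\le\langle\nabla f_y-\nabla f_z,x_y-x_z\rangle\le H/4.
$$
So, for a fixed $z$, the whole group lies in $\{y:f_y(x_z)>p(x_z)\}$. Property (a) proves (9).

*Step 3. Using the bound on the total mass.* Let $Q$ be one of the cubes under consideration, of side $s=s_0$. Call it *light* if $\nu(X_Q)\le\delta/R$. Call it *flat* if there is a unit vector $e$ such that
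$$
\langle e,\xi-\xi'\rangle\le\delta/(2ks)\tag{10}
$$
for all subgradients $\xi,\xi'$ of $p$ at points of $B_Q$.

We claim that a point $y$ belongs to $X_Q$ for at most $N_0=N_0(d,s_0)$ non-flat cubes of side $s_0$. The reason is that every large point set contains a nearly straight angle, cf. [7]. Put $\Lambda=8kRs/\delta$. From sufficiently many centers we can extract a long sequence $w_1,w_2,\dots$ with mutual distances at least $\Lambda$. Partition the unit sphere into finitely many sets of diameter at most $s/\Lambda$. Color each pair $i<j$ by the set containing the direction of $w_j-w_i$. Ramsey's theorem gives a monochromatic triple $i<j<l$.

Let $Q$ be the cube centered at $w_j$, and let $e$ be the direction of $w_l-w_j$. For $w\in B_Q$, both points $w\pm\Lambda e$ lie in the convex hull of the three balls $B^*$. On that hull $p-f_y\le R$, by (8) and convexity, while $(p-f_y)(w)\ge-R$. Thus $|\langle e,\xi-\nabla f_y\rangle|\le2R/\Lambda$ for every $\xi\in\partial p(w)$. So $Q$ is flat, which proves the claim.

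It follows that at most $N_0mR/\delta$ of these cubes are neither flat nor light. Call a cube *admissible* if it is contained in no irregular cube, and in no cube of side $s_0$ that is neither flat nor light. The fraction of $G$ outside the admissible cubes of side $L$ is at most
$$
Cs_0^{-\gamma}+N_0\,c_0\,s_0^{k+3}/\delta\le1/4,\tag{11}
$$
by the choice of $s_0$ and $c_0$. All cubes below are admissible.

*Step 4. Approximating the parts.* We first assign a convex function $\psi_Q$ to each cube. If $s>s_0$, or if $s=s_0$ and $Q$ is not flat, put $\psi_Q=\lambda_Q-2r$. If $s<s_0$, put $\psi_Q=\psi_{Q'}$.

For a flat cube of side $s_0$, consider the pairs $(w,\xi)$ with $w\in Q$ and $\xi\in\partial p(w)$. Regularity gives $|\xi-\nabla\lambda_Q|\le R/s$. Group these pairs by the projection onto $e^\perp$ of $(w-w_Q)/s+(s/R)(\xi-\nabla\lambda_Q)$, using at most $CR^{(k-1)/2}$ sets of diameter $\sqrt{\delta/R}$. For two pairs in one group, (10) gives
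$$
0\le p(w)-p(w')-\langle\xi',w-w'\rangle\le\langle\xi-\xi',w-w'\rangle\le\delta/2+\delta/4.
$$
Choose one supporting function from each group. Round it to a fixed $\delta$-net of the affine functions that are within $R$ of $\lambda_Q$ on $Q$. Let $\psi_Q$ be the maximum of the rounded functions, plus $4\delta$. Then $p+2\delta\le\psi_Q\le p+5\delta$ on $Q$. Given $\lambda_Q$, there are at most $\exp(CR^{(k-1)/2}\log s)\le\exp(s^{k-\gamma})$ possibilities for $\psi_Q$.

In all cases $\psi_Q\le p+5\delta$ on $Q$. Unless $Q$ is the root, we also have
$$
0\le\psi_Q-\psi_{Q'}\le Cs^3\quad\text{on }Q.\tag{12}
$$
For $s\ge s_0$, the lower bound follows from $\psi_{Q'}\le p-4r$ and $\psi_Q\ge p-3r$.

Put $\ell_Q(w)=\langle w_Q,w\rangle-|w_Q|^2/2$ and
$$
\Sigma_Q=\{(w,t):w\in Q,\ t\ge\psi_Q(w),\ F(w,t)\le\ell_Q(w)+ks^2\}.
$$
By (6),
$$
-k\le h-\ell_Q\le k+ks^2/8\le ks^2-3\quad\text{on }Q.\tag{13}
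$$
Consequently $\Sigma_Q$ is a convex body that contains $\{w\}\times[q(w)+1,q(w)+3]$ for each $w\in Q$, and $JF\le2ks^2$ on its chords. Since $\ell_Q-\ell_{Q'}\le ks^2/2$ on $Q$, (12) gives $\Sigma_Q\subset\Sigma_{Q'}$.

For $s\ge s_0$ define
$$
\Phi_Q(w,t)=\int_{Z_Q}(f_y(w)-t)_+\,d\nu(y).
$$
Here $Z_Q=X_Q$ if $s>s_0$. If $s=s_0$, we take $Z_Q=\{y\in X_Q:\max_Q(f_y-p)>2\delta\}$ for flat cubes and $Z_Q=\emptyset$ for the others. We apply Lemma 3.3 to $\Phi_Q$, with $\Sigma=\Sigma_Q$.

If $Q$ is not the root, take $\Omega=\{(w,t):w\in Q,\ t\ge\lambda_Q(w)-2r\}$ and $\varphi_0=\lambda_Q-t$. Let $\mu$ be the image of $\nu|_{Z_Q}$ under $y\mapsto f_y-t$. By (8), it is carried by $V$.

For $s>s_0$, (9) with $D=B_Q$ and $H=s^2$ gives $\mu(V)\le Cs^{k\gamma}$. Hence $\omega\mu(V)\le Cs^{2-(k+10)\gamma}$, and (3) holds **because $k\ge2$**.

For a flat cube, enclose $Q$ in the cylinder centered at $w_Q$, with axis direction $e$, whose radius and half-length are $\sqrt k\,s/2$. This cylinder lies in $B_Q$. By (10), one can move from any point of $Q$, parallel to $e$, to one of the two end discs while decreasing $f_y-p$ by at most $\delta$. Applying (9) to these discs gives
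$$
\nu\{y\in X_Q:\max_Q(f_y-p)>H\}\le C(R/H)^{(k-1)/2}\qquad(2\delta\le H\le R).
$$
Thus $\mu(V)\le CR^{(k-1)/2}$. Since $t\ge p(w)$ on $\Sigma_Q$, integration over $H$ bounds the integral in (3) by $CR^{(k-1)/2}\omega^{1/2}=Cs^{k-6\gamma}$. So (3) holds again.

For the root, take $\Omega=Q\times[-2r,2r]$, which contains $\Sigma_Q$, and $\varphi_0=0$. Let $\mu$ be the image of $\max\{1,|y|\}\,\nu|_{Z_Q}$ under $y\mapsto(f_y-t)/\max\{1,|y|\}$. It is carried by $V$. Use (7) for $|y|>2(d+1)\sqrt d$, and (9) for the remaining points. This gives $\mu(V)\le Cs^{k\gamma}$, and (3) follows as before.

We obtain functions $\hat\Phi_Q$, each belonging to a family of size at most $\exp(s^{k-\gamma})$ that is determined by $Q$ and $\lambda_Q$.

*Step 5. Correcting the slope in $t$.* For any cube $Q$, put $E_Q=\sum_U(\Phi_U-\hat\Phi_U)$. Here and below, $U$ runs over the cubes containing $Q$ whose side is at least $s_0$. The sets $Z_U$ are disjoint, so $\sum_UJ\Phi_U\le JF$. Therefore $|JE_Q|\le Cs_0^{-\gamma}s^2$ on the chords of $\Sigma_Q$.

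Introduce the seminorm
$$
\|g\|_Q=\min_a\sup_{(w,t)\in\Sigma_Q}|g(w,t)-a(w)|,
$$
where $a$ ranges over the affine functions of $w$ alone. By Lemma 3.2, there is a number $b_Q$ with
$$
\|E_Q-b_Qt\|_Q\le Cs_0^{-\gamma}s^2.\tag{14}
$$
We must record $b_Q$ to precision $\delta/\tau_Q$, where $\tau_Q=\|t\|_Q$. Note that $\tau_Q\ge1$, since $\Sigma_Q$ contains vertical segments of length $2$. We shall record $b_Q$ relative to $b_{Q'}$, so that the cost depends only on $s$.

First,
$$
\tau_Q\le\tau_{Q'}\le Cs^3\tau_Q.\tag{15}
$$
The left inequality follows from $\Sigma_Q\subset\Sigma_{Q'}$. For the right one, shrink $\Sigma_{Q'}$ by the factor $1/10$ about the point $(w_Q,q(w_Q)+1)$. We have $F-\ell_Q\le6ks^2$ on $\Sigma_{Q'}$, and $F-\ell_Q\le k+1$ at the center of the homothety. By convexity, each point $(w,t)$ of the image satisfies
$$
w\in Q,\qquad t\ge\psi_{Q'}(w),\qquad F(w,t)\le\ell_Q(w)+ks^2.
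$$
If $t<\psi_Q(w)$, raising $t$ to $\psi_Q(w)\le q(w)+1$ preserves the last inequality. By (12), the image therefore lies within vertical distance $Cs^3$ of $\Sigma_Q$. Hence $\tau_{Q'}\le10(\tau_Q+Cs^3)$, which proves (15).

Second, $|E_Q-E_{Q'}|\le s^C$ on $\Sigma_Q$. Applying (14) to $Q$ and $Q'$ gives
$$
|b_Q-b_{Q'}|\,\tau_Q\le s^C.\tag{16}
$$

Let $\hat\tau_Q$ be the power of two in $[\tau_Q,2\tau_Q)$, and let $\hat b_Q$ be a multiple of $\delta/\hat\tau_Q$ nearest to $b_Q$. By (15) and (16), the pair $(\hat\tau_Q,\hat b_Q)$ has at most $s^C$ possible values once the parent's pair is known. At the root it also has at most $s^C$ possible values, because there $\tau_Q\le2r$ and $|E_Q|\le s^C$ on $\Sigma_Q$.

*Step 6. Recovering $\sigma$.* Let $Q$ have side $L$. By the definitions of the sets $Y_U$ and $Z_U$,
$$
0\le F-t-\sum_U\Phi_U\le\delta\quad\text{on }\Sigma_Q.
$$
Indeed, if the ancestor of side $s_0$ is flat, the omitted points contribute nothing when $t\ge\psi_Q(w)$. Otherwise that ancestor is light, and (8) bounds their contribution by $\delta$.

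Put $\hat F=(1+\hat b_Q)t+\sum_U\hat\Phi_U$. For $s_0$ large in terms of $L$, the right side of (14) is at most $\delta$. There is then an affine function $a(w)$ with $|F-\hat F-a|\le3\delta$ on $\Sigma_Q$.

Fix $w\in Q$. By (b), the minimum of $F(w,t)$ over $t\ge\psi_Q(w)$ lies in $[h(w),h(w)+5\delta]$. It is attained in the interval $I=\{t:(w,t)\in\Sigma_Q\}$. At an endpoint of $I$ other than $\psi_Q(w)$, (13) gives $F\ge h(w)+3$. Since $\hat F$ is convex, it follows that
$$
\hat h(w):=\min_{t\ge\psi_Q(w)}\hat F(w,t)
$$
is also attained in $I$. Together with (6), this gives
$$
\Big|\hat h(w)+a(w)-\frac{|w|^2+\sigma_w}2\Big|\le9\delta<\frac14\qquad(w\in G\cap Q).
$$
Thus $\sigma_w=1$ exactly when $\hat h(w)+a(w)-|w|^2/2>1/4$. The function $a$ has $k+1$ coefficients. Given $\hat h$, there are therefore at most $L^C$ possibilities for the restriction of $\sigma$ to $Q$.

The record consists of the following data, with parents listed before children.

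- The set of admissible cubes. There are at most $2^{2n/L^k}$ choices.
- For each admissible cube of side $s\ge s_0$, the functions $\lambda_Q,\psi_Q,\hat\Phi_Q$. The difference $\lambda_Q-\lambda_{Q'}$ has integer coefficients and is bounded by $Cs^3$ on $Q$. So there are at most $s^C\exp(2s^{k-\gamma})$ choices per cube.
- For each admissible cube, the pair $(\hat\tau_Q,\hat b_Q)$, with at most $s^C$ choices.
- For each admissible cube of side $L$, the restriction of $\sigma$. The preceding data determine $\hat h$, so there are at most $L^C$ choices.
- The remaining coordinates of $\sigma$. By (11), there are at most $2^{n/4}$ choices.

There are $n/s^k$ cubes of side $s$. Summing over dyadic $s$, the binary logarithm of the number of records is at most
$$
n\Big(\frac14+\frac{C\log L}{L^k}+Cs_0^{-\gamma}\Big)\le\frac n2,
$$
for $L$ and $s_0$ large. Since the record determines $\sigma$, the lemma follows. □

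**Theorem 3.1.** *Let $d\ge3$. There are $c,C>0$, depending only on $d$, such that the following statements hold for every $\alpha\in(0,1/2]$.*

1. *For every convex body $K\subset\mathbb B$ there is a probability $P$ with $d_H(K,\mathrm{ZD}^\alpha(P))\le C\alpha^{2/(d-1)}$.*
2. *There is a $d$-dimensional polytope $K\subset\mathbb B$, with at most $C/\alpha$ vertices, such that*
$$
d_H(K,\mathrm{ZD}^\beta(P))\ge c\,\alpha^{2/(d-1)}
$$
*for every $\beta\in[\alpha,1-\alpha]$ and every probability $P$ with finite first moment.*

*Proof.* By [3], some polytope with at most $1/\alpha$ vertices is within $C\alpha^{2/(d-1)}$ of $K$. The uniform distribution on its vertices gives each of them mass at least $\alpha$. Its region of level $\alpha$ is therefore the whole polytope. This proves statement 1.

For statement 2, let $M$ be the least power of two with $M\ge M_0$ and $c_0M^k\ge1/\alpha$. Then $M^k\le C/\alpha$. Choose $\sigma$ outside the exceptional set in Lemma 3.4, and put $K=d^{-1}K_\sigma$. For $\beta\in[\alpha,1/2]$, the measure $P/\beta$ has mass in $[2,c_0M^k]$. By equivariance,
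$$
d_H(K,\mathrm{ZD}^\beta(P))>\delta\,d^{-3/2}M^{-2}\ge c\,\alpha^{2/k}.
$$
The levels in $[1/2,1-\alpha]$ follow from (2). □

**Remark 3.1.** By (1), adding a noise of mean norm $\eta$ moves the region of level $\alpha$ by at most $\eta/\alpha$. So the distribution in statement 1 can be taken absolutely continuous, in which case the consistency theorem of [4] applies to it.

The assumption $d\ge3$ cannot be dropped from statement 2.

**Example 3.1.** Convex polygons without parallel sides are dense among planar convex bodies, and each is a Minkowski sum of triangles. After translating and rescaling, write such a polygon as $K=\sum a_iT_i$, where $a_i>0$, $\sum a_i=1$, and each triangle $T_i$ is circumscribed about the unit circle. For $\alpha\le1/3$, let $\nu$ place mass $a_i$ at each vertex of $T_i$ and mass $1/\alpha-3$ at the origin. For a unit vector $u$, at least one vertex $v$ of $T_i$ has $\langle u,v\rangle\ge1$, and at most one has $\langle u,v\rangle>1$. Thus $t=1$ is a minimizer in (1), and
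$$
h_{\mathcal M(\nu)}(u)=1+\sum a_i(h_{T_i}(u)-1)=h_K(u).
$$
So the approximation error in the plane is zero for $\alpha\le1/3$.

We finish with the cost introduced in [8]. For a convex body $K$ with centroid at the origin and gauge $\|\cdot\|_K$, let
$$
D^*_{1+\varepsilon}(K)=\inf\Big\{\int\|x\|_K\,d\nu(x):\ K\subset\mathcal M(\nu)\subset(1+\varepsilon)K\Big\},
$$
where $\nu$ ranges over finite measures of any total mass.

**Corollary 3.1.** *For $d\ge3$ and all $\varepsilon>0$ small enough in terms of $d$,*
$$
c\,\varepsilon^{-(d-1)/2}\le\sup_KD^*_{1+\varepsilon}(K)\le C\,\varepsilon^{-(d-1)/2}.
$$

*Proof.* The cost is linearly invariant, so for the upper bound we may assume $c\mathbb B\subset K\subset\mathbb B$. Place unit masses at the vertices of a polytope between $K$ and $(1+\varepsilon)K$ given by [3].

For the lower bound, write $k=d-1$ and take $\alpha=A\varepsilon^{k/2}$. Choose $A=A(d)$ so that the bound in statement 2 of Theorem 3.1 exceeds $4\varepsilon$. Translate the polytope $K$ from that statement so that its centroid is the origin; then $K\subset2\mathbb B$.

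Let $\nu$ be a competing measure of cost $D$. Its mass exceeds $1$, and
$$
d_H(K,\mathcal M(\nu))\le2\varepsilon,\qquad\int|x|\,d\nu\le2D.
$$
Using (2) if necessary, we may assume instead that its mass is at least $2$ and that $\int|x-b|\,d\nu\le2D$ for some point $b$.

Fix a small constant $\kappa>0$, and assume $\varepsilon<\kappa$. Let $\nu_0$ be the restriction of $\nu$ to $b+\kappa\mathbb B$. The rest of $\nu$ has mass at most $2D/\kappa$. If $\nu_0$ has mass at most $d+1$, leave $\nu$ unchanged. Otherwise, let $T\subset b+\kappa\mathbb B$ be the set given by Lemma 3.1 for $\nu_0$. By [3, 5], there are polytopes with
$$
T\subset\Pi_1\subset T+\varepsilon\mathbb B\subset\Pi_2\subset T+2\varepsilon\mathbb B,
$$
where $\Pi_1$ has at most $C(\kappa/\varepsilon)^{k/2}$ facets and $\Pi_2$ has at most that many vertices. The mass of $\nu_0$ beyond each facet of $\Pi_1$ is at most $d$. Replace $\nu_0|_{\Pi_1}$ by unit masses at the vertices of $\Pi_2$.

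The expression minimized in (1) is unchanged for $t\ge h_{\Pi_2}(u)$, and the new one has a minimizer in this range. The old one has a minimizer with $t\ge h_T(u)$. Hence the metronoid moves by at most $2\varepsilon$.

In both cases we have a measure of mass between $2$ and $2D/\kappa+C(\kappa/\varepsilon)^{k/2}$ whose metronoid is within $4\varepsilon$ of $K$. Theorem 3.1 forces
$$
2D/\kappa+C(\kappa/\varepsilon)^{k/2}>A^{-1}\varepsilon^{-k/2}.
$$
Choosing $\kappa$ with $C\kappa^{k/2}\le1/(2A)$ gives $D\ge c\,\varepsilon^{-k/2}$. □
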